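# The Cost of Entering the Weighted Uncovered Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In an $n$-weighted tournament, every two of the $m$ alternatives are compared $n$ times. How many of these comparisons may have to be reversed to bring a given alternative into the weighted Uncovered Set? Döring and Peters showed that $O(n\log m)$ reversals suffice. We prove that the worst case has order $n+n\log m/\log(n+1)$. For $n=m^{o(1)}$ it equals $(1+o(1))\log_\rho m$, where $\rho>1$ solves $\rho^n=\rho^{n-1}+1$. In a double round robin, the base is thus the golden ratio. For $m=n^{\alpha+o(1)}$ with a fixed non-integer $\alpha>1$, the worst case is $\lfloor\alpha\rfloor n+n^{\alpha-\lfloor\alpha\rfloor+o(1)}$. Our bounds give an algorithm for the margin of victory of a non-winner. Under the Exponential Time Hypothesis, the exponent of its running time is optimal up to a constant factor whenever $n\le m$ grows regularly with $m$.

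## 1. Introduction

Many collective decisions rest on pairwise comparisons. Voters state which of two candidates they prefer, and the teams of a league meet in head-to-head games. If every pair is compared $n$ times, the results form an *$n$-weighted tournament*. A mild requirement on a winner is that it is not *covered*: no rival should beat it and also do at least as well against everybody else. The alternatives that meet this requirement form the *weighted Uncovered Set* (wUC).

Consider a league of $m$ teams in which a team $d$ has lost all of its games. We want to make $d$ a winner by changing as few results as possible. Up to its sign, this number is the *margin of victory* (MoV) of $d$, introduced by Brill et al. [3] and extended to weighted tournaments by Döring and Peters [7]. The latter repeatedly give $d$ a bare majority against a strong opponent, and obtain the bound $\lceil (n+1)/2\rceil\log_2 m$. It is the only one of their six bounds on the MoV that they do not claim to be tight.

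Weights offer other options than bare majorities. Giving $d$ a *single* win against a team $z$ stops every team that never beat $z$ from covering $d$. Giving $d$ *all* $n$ wins against $z$ stops every team that lost to $z$ at least once. For $n=1$ these are the same move. For larger $n$, the first is cheap and usually weak, while the second is expensive and usually strong. This leads to our question:

> *How does the cost of entering the weighted Uncovered Set depend on the number of times each pair is compared?*

With many alternatives, the answer is governed by the trade-off between these two extreme moves.

### 1.1. Our Results

Let $M(n,m)$ be the largest number of reversals that a non-winner can need. Let $\rho=\rho_n>1$ be the solution of $\rho^n=\rho^{n-1}+1$.

In Section 3 we show that $M(n,m)$ is the maximum of a weighted analogue of the domination number.

In Section 4 we prove that $M(n,m)=\Theta(n+n\log m/\log(n+1))$ for all $n\ge1$ and $m\ge 2$. For $2\le n\le m$, this improves the bound of [7] by a factor of order $\log n$. We also determine the leading constant in three regimes. For example, for $n=2$, $10$ and $100$, the ratio $M(n,m)/\log_2m$ tends to about $1.44$, $3.85$ and $20.4$, whereas [7] gives $2$, $6$ and $51$. When $m$ is polynomial in $n$, the worst case is a staircase with steps of height $n$. If the tournament comes from $n$ transitive voters, then $n$ reversals always suffice.

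In Section 5 we turn to computation. For $n\le m$, the MoV of a non-winner can be computed in time $2^{O(E(n,m))}$, where
$$E(n,m)=\frac{n\,\log m\,\log(2m/n)}{\log(n+1)}.$$
Under the Exponential Time Hypothesis (ETH), this exponent is optimal along every function $n=n(m)\le m$ that satisfies a mild regularity condition. Along such functions, the problem is NP-hard if $n\ge m^{\varepsilon}$ for a fixed $\varepsilon>0$. If $n=m^{o(1)}$, it is not NP-hard unless ETH fails.

Table 1 collects the bounds.

| Range | Worst-case number of reversals | Reference |
|---|---|---|
| all $n\ge1$, $m\ge2$ | $\Theta\big(n+n\log m/\log(n+1)\big)$ | Cor. 4.4 |
| $m\to\infty$, $n=m^{o(1)}$ | $(1+o(1))\log_\rho m$ | Cor. 4.4 |
| $n\to\infty$, $m=n^{\alpha+o(1)}$, fixed non-integer $\alpha>1$ | $\lfloor\alpha\rfloor n+n^{\alpha-\lfloor\alpha\rfloor+o(1)}$ | Thm. 4.5 |
| even $m\le n+2$ | $(n+2)(1-1/m)$, up to an additive $1$ | Thm. 4.6 |
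| $n$ transitive voters, $m>n$ | exactly $n$ | Prop. 4.7 |

*Table 1: The cost of entering wUC.*

### 1.2. Related Work

The weighted Uncovered Set goes back to Dutta and Laslier [9] and De Donder et al. [6]. It differs from the rule of the same name used for metric distortion by Munagala and Wang [17]. Reversing single comparisons corresponds to the microbribery of Faliszewski et al. [11].

Closest to our work is that of Döring and Peters [7]. Besides the bound above (their Theorem 5.3), they prove that the MoV problem for wUC non-winners is NP-complete (their Theorem 3.14). In their reduction, $n$ is twice the size of the universe of a Set Cover instance. For $n=1$, Brill et al. [3] relate the problem to dominating sets in tournaments. They obtain an asymptotically tight bound of $\lceil\log_2m\rceil$ and an $m^{O(\log m)}$-time algorithm. Contet et al. [5] study a complementary quantity for wUC, the number of comparisons needed to certify a winner.

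The extremal question for $n=1$ is Schütte's problem. Erdős [10] used random tournaments to obtain large domination numbers, and Szekeres and Szekeres [18] sharpened his bound in the other direction. Graham and Spencer [12] gave an explicit construction from quadratic residues. We adapt all three arguments. The new ingredients are a recurrence that balances the two moves and a weight distribution that matches it. Our hardness proof uses the idea of embedding a hard instance into copies of a tournament with large domination number, as in Megiddo and Vishkin [16] and Downey and Fellows [8].

Other variants of domination in tournaments concern sets of tournaments [14] and majority tournaments of few voters [1, 2]. In these variants a vertex is either chosen or not, whereas in ours it can be bought in $n$ different amounts.

## 2. Preliminaries

Throughout, $n\ge1$ and $m\ge2$ are integers, $\log$ denotes the binary logarithm, and $x^+=\max\{x,0\}$.

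An *$n$-weighted tournament* $T=(V,w)$ assigns to all distinct $x,y\in V$ a weight $w(x,y)\in\{0,\dots,n\}$ such that $w(x,y)+w(y,x)=n$. We say that $x$ *sweeps* $y$ if $w(x,y)=n$. A pair is *balanced* if its weights are $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, in either order. We write $T_{-d}$ for $T$ without the alternative $d$.

### 2.1. Weighted Uncovered Set

An alternative $y$ *covers* $x$ if $w(y,x)>n/2$ and $w(y,z)\ge w(x,z)$ for all $z\in V\setminus\{x,y\}$. The set $\mathsf{wUC}(T)$ consists of the alternatives that nobody covers. All other alternatives are *non-winners*.

### 2.2. Margin of Victory

We follow the terminology of [7]. A *reversal function* is an integer-valued function $R$ on pairs with $R(x,y)=-R(y,x)$ such that $T^R=(V,w+R)$ is again an $n$-weighted tournament. Its *size* $|R|$ is the sum of its positive values. It is a *weighted constructive reversal set* (wCRS) for a non-winner $d$ if $d\in\mathsf{wUC}(T^R)$.

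**Definition 2.1.** For a non-winner $d$, let
$$\mathrm{MoV}(d,T)=-\min\{|R| : R\text{ is a wCRS for }d\}.$$
Let $M(n,m)$ be the maximum of $-\mathrm{MoV}(d,T)$ over all $n$-weighted tournaments $T$ with $m$ alternatives and all non-winners $d$.

**Example 1.** Let $n=5$. Suppose that three alternatives sweep each other cyclically, and that all three sweep $d$. Two bare majorities bring $d$ into wUC with $6$ reversals. It is cheaper to give $d$ one win against each opponent. Each opponent $y$ has a rival against whom $y$ won no comparison and $d$ now wins one. So $3$ reversals suffice, although $d$ still loses to everybody.

## 3. Structural Results

We first describe the MoV in terms of the weights of $d$ alone. Let $H=(U,w)$ be an $n$-weighted tournament, which the reader may think of as $T_{-d}$.

**Definition 3.1.** A *row* is a vector $v\in\{0,\dots,n\}^U$, and its *size* is $|v|=\sum_z v_z$. An alternative $y\in U$ *survives* $v$ if
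$$v_y<n/2\qquad\text{and}\qquad v_z\le w(y,z)\ \text{ for all }z\in U\setminus\{y\}.$$
We write $Y(v)$ for the set of survivors. The *weighted domination number* of $H$ is
$$\gamma(H)=\min\{|v| : Y(v)=\emptyset\}.$$

If $w(d,z)=v_z$ for all $z$, then $Y(v)$ is exactly the set of alternatives that cover $d$. For $n=1$, $\gamma(H)$ is the usual domination number.

Put $\mathrm{price}(y,z)=w(y,z)+1$ for $z\neq y$, and $\mathrm{price}(y,y)=\lceil n/2\rceil$. Then $y$ fails to survive if and only if $v_z\ge\mathrm{price}(y,z)$ for some $z$. In this case we say that $z$ *eliminates* $y$. Raising entries never creates survivors. The two moves from the introduction are the following.

- A *unit move* at $z$ raises $v_z$ to at least $1$. It costs at most $1$ and eliminates everybody swept by $z$.
- A *full move* at $z$ raises $v_z$ to $n$. It costs at most $n$ and eliminates everybody who does not sweep $z$, including $z$ itself.

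Call a row *admissible* if it has no survivors or has an entry equal to $n$.

**Lemma 3.2.** *Let $d$ be a non-winner of $T$, let $H=T_{-d}$, and let $b$ be the row with $b_z=w(d,z)$. Then*
$$-\mathrm{MoV}(d,T)=\min\{|v|-|b|+|Y(v)| : v\ge b\text{ is admissible}\}.$$

*Proof.* **Row to wCRS.** Let $v\ge b$ be admissible. Raise the weights of $d$ to $v$, using $|v|-|b|$ reversals. If there are survivors, choose $z$ with $v_z=n$. Every survivor $y$ sweeps $z$, and we lower $w(y,z)$ to $n-1$. Afterwards $y$ does not cover $d$. This second step increases only weights of $z$, and $z$ does not cover $d$. We obtain a wCRS of size $|v|-|b|+|Y(v)|$.

**wCRS to row.** Let $R$ be a wCRS and $w'=w+R$. Define
$$\tilde v_z=\max\{b_z,w'(d,z)\}+\sum_{y\in U\setminus\{z\}}\big(w(y,z)-w'(y,z)\big)^+,\qquad v_z=\min\{n,\tilde v_z\}.$$
Then $v\ge b$. Every reversal is counted at most once, so $\sum_z\tilde v_z\le|b|+|R|$.

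Let $y\in Y(v)$. We have $w'(d,y)\le v_y<n/2$, yet $y$ does not cover $d$ in $T^R$. Hence $w'(y,z)<w'(d,z)$ for some $z\in U\setminus\{y\}$, and we assign $y$ to one such $z$. Then
$$\tilde v_z\ge w'(d,z)+w(y,z)-w'(y,z)>w(y,z)\ge v_z,$$
which forces $v_z=w(y,z)=n$. In particular, $v$ is admissible. If $j\ge1$ survivors are assigned to $z$, then
$$\tilde v_z\ge w'(d,z)+j\big(n-w'(d,z)+1\big)\ge n+j=v_z+j.$$
Summing over $z$ gives $|v|+|Y(v)|\le\sum_z\tilde v_z\le |b|+|R|$. ∎

**Lemma 3.3.** *The following statements hold.*

1. *Every admissible row $v$ of $H$ satisfies $\gamma(H)\le|v|+|Y(v)|$.*
2. *Every non-winner $d$ satisfies $-\mathrm{MoV}(d,T)\le\gamma(T_{-d})$, with equality if all other alternatives sweep $d$. Hence $M(n,m)$ is the maximum of $\gamma(H)$ over all $n$-weighted $H$ with $m-1$ alternatives.*
3. *Adding an alternative that is swept by all others does not decrease $\gamma$. Hence $M(n,m)$ is non-decreasing in $m$, and $M(n,m)\ge M(n,2)=\lceil n/2\rceil$.*

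*Proof.* For (1), we may assume that $v$ has an entry $n$. If some $z$ is swept by nobody, a single full move at $z$ shows $\gamma(H)\le n\le|v|$. Otherwise, each survivor of $v$ can be eliminated by one unit move.

For (2), let $v$ attain $\gamma(T_{-d})$. The entrywise maximum of $v$ and $b$ has no survivors and has size at most $|v|+|b|$, so Lemma 3.2 gives the inequality. If $b=0$, the reverse inequality follows from (1) and Lemma 3.2.

For (3), the new alternative cannot eliminate any old one. A row without survivors thus restricts to a row without survivors. ∎

## 4. Bounds on the Margin of Victory

By Lemma 3.3, it remains to find the largest possible weighted domination number. We distinguish how large $m$ is compared to $n$.

### 4.1. Many Alternatives

The defining equation of $\rho$ can be written as
$$\rho^{-1}+\rho^{-n}=1,\tag{1}$$
which has a unique solution $\rho>1$. Since $\rho^i-\rho^{i-1}\le\rho^n-\rho^{n-1}=1$ for $i\le n$, and since $\ln\rho\ge1-1/\rho$, we have
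$$\rho^{j-1}\le j\quad(1\le j\le n+1),\qquad \rho^n\ge2,\qquad \ln\rho\ge\rho^{-n}.\tag{2}$$

The upper bound rests on the following observation. If no full move is effective, then many survivors sweep each other, and so some unit move is effective.

**Proposition 4.1.** *If $\gamma(H)>k$ for an integer $k\ge n$, then $H$ has at least $\lfloor k/n\rfloor\,\rho^{k-1}$ alternatives.*

*Proof.* Let $q=\lfloor k/n\rfloor$. For $0\le j\le k$, let
$$h(j)=\min\{|Y(v)| : |v|\le k-j\}.$$
Then $h(j)\ge1$ and $h(k)=|U|$.

**Claim 1 ($h(j)\ge qj$).** This step follows Szekeres and Szekeres [18]. Let $X\subseteq U$ with $|X|\le q$. Starting from the zero row, full moves at all members of $X$ cost at most $k$. They leave a survivor, and this survivor sweeps all of $X$. Thus any $q$ alternatives can be eliminated by one unit move. A row of size at most $k-j$ with at most $qj$ survivors would therefore give $\gamma(H)\le k$, a contradiction.

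**Claim 2 ($h(j)\ge h(j-1)+h(j-n)$ for $n\le j\le k$).** Let $|v|\le k-j$ and $Y=Y(v)$. A full move at any $z\in Y$ leaves at least $h(j-n)$ survivors. So every member of $Y$ is swept by at least $h(j-n)$ members of $Y$. By double counting, some $z\in Y$ sweeps at least $h(j-n)$ members of $Y$. A unit move at this $z$ leaves at most $|Y|-h(j-n)$ survivors, and by definition it leaves at least $h(j-1)$.

Claim 1 and (2) give $h(j)\ge q\rho^{j-1}$ for $1\le j\le n$. By Claim 2 and (1), this extends inductively to all $j\le k$. ∎

For lower bounds we use the method of Erdős [10]. Call a random variable $W$ on $\{0,\dots,n\}$ *symmetric* if $n-W$ has the same distribution as $W$. Let $F(t)=\Pr[W\ge t]$. For a row $v$, let $s(v)$ be its number of non-zero entries, and let $\pi(v)=\prod_zF(v_z)$.

**Lemma 4.2.** *Let $W$ be symmetric, and let $k\ge1$ and $r\ge2k$ be integers. Suppose that every $v\in\{0,\dots,n\}^r$ with $|v|=k$ satisfies*
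$$r\,\pi(v)\ge4\,s(v)\ln(rn).$$
*Then $M(n,r+1)>k$.*

*Proof.* On $r$ alternatives, draw the weights of all pairs independently according to $W$. Fix a row $v$ with $|v|=k$ and $s(v)=s$. At least $r/2$ alternatives have entry zero. Each of them survives with probability $\pi(v)$. These events depend on disjoint sets of pairs, so they are independent. Hence
$$\Pr[Y(v)=\emptyset]\le e^{-r\pi(v)/2}\le(rn)^{-2s}.$$
There are at most $(rn)^s$ rows with $s$ non-zero entries, and $\sum_{s=1}^k(rn)^{-s}<1$. So there is a tournament $H$ in which every row of size $k$ has a survivor. Smaller rows can be raised to size $k$, so $\gamma(H)>k$. ∎

**Theorem 4.3.** *For all $n\le m$,*
$$\log_\rho m-2\log_\rho(4\ln m)-n\;<\;M(n,m)\;<\;\log_\rho m+2.$$
*Moreover, for fixed $n$ and $m\to\infty$, we have $M(n,m)\le\log_\rho m-\log_\rho\ln m+O(1)$.*

*Proof.* Write $M=M(n,m)$.

**Upper bound.** If $M\le n$, then $\rho^{M-1}\le n\le m$ by (2). Otherwise, Proposition 4.1 with $k=M-1$ gives
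$$\lfloor (M-1)/n\rfloor\,\rho^{M-2}<m.\tag{3}$$
In both cases $M<\log_\rho m+2$.

**Construction.** Let $p=\rho^{-n}\le1/2$. Let $W$ take each of the values $0$ and $n$ with probability $p$, and spread the remaining probability evenly over $1,\dots,n-1$. (For $n=1$ we have $p=1/2$, and nothing remains.) Then $F$ is affine on $\{1,\dots,n\}$, with $F(1)=1-p=\rho^{-1}$ and $F(n)=\rho^{-n}$. As $t\mapsto\rho^{-t}$ is convex and $F(0)=1$, we get $F(t)\ge\rho^{-t}$ for all $t\in\{0,\dots,n\}$. Thus $\pi(v)\ge\rho^{-|v|}$, no matter how $v$ distributes its size.

**Lower bound.** Let $r=m-1$ and
$$k=\Big\lfloor\log_\rho\frac{m}{16\ln^2m}\Big\rfloor-n.$$
It suffices to show $M>k$, so assume $k\ge1$. By (2), $k\le\log_\rho m\le\rho^n\ln m$. Therefore
$$8k\rho^k\ln m\le8\rho^{k+n}\ln^2m\le m/2\le r.$$
This implies $r\ge2k$. As $s(v)\le k$ and $\ln(rn)\le2\ln m$, it also implies the remaining condition of Lemma 4.2. Hence $M>k$.

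**Fixed $n$.** The lower bound gives $\lfloor(M-1)/n\rfloor=\Omega(\ln m)$, and the last claim follows from (3). ∎

**Corollary 4.4.** *For all $n\ge1$ and $m\ge2$,*
$$M(n,m)=\Theta\Big(n+\frac{n\log m}{\log(n+1)}\Big),$$
*with absolute constants. If $m\to\infty$ and $n=m^{o(1)}$, then $M(n,m)=(1+o(1))\log_\rho m$. If also $n\to\infty$, this equals $(1+o(1))\,n\log m/\log n$.*

*Proof.* Let $x=n\ln\rho$, so that $\log_\rho m=n\ln m/x$. By (2), we have $\ln2\le x\le\ln(n+1)$ and $xe^x\ge n$. Hence $x\ge\ln n-\ln\ln(n+1)$. It follows that $x=\Theta(\log(n+1))$, and that $x\sim\ln n$ as $n\to\infty$. If $n=m^{o(1)}$, then $n=o(\log_\rho m)$, and Theorem 4.3 gives both asymptotic statements.

The general upper bound follows from Theorem 4.3 if $n\le m$, and from $M(n,m)\le M(n,n)=O(n)$ if $m<n$. For the lower bound, $M(n,m)\ge n/2$ suffices if $m<n$ or if $m$ is bounded by a constant. For large $m\ge n$, we have $3M(n,m)\ge M(n,m)+n\ge\frac12\log_\rho m$. ∎

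For $n\ge2$, equation (1) and the inequality of arithmetic and geometric means give $\rho^{(n+1)/2}>2$. So among all fixed $n$, the leading constant of the bound in [7] is optimal only for $n=1$.

### 4.2. Polynomially Many Alternatives

If $m$ is polynomial in $n$, the additive error $n$ in Theorem 4.3 is as large as the main term, up to a constant factor. This reflects the true behaviour: only a bounded number of full moves is affordable, and the worst case stays close to a multiple of $n$ over long ranges of $m$.

**Theorem 4.5.** *For every integer $a\ge1$ there is a constant $C_a$ such that, for $n\ge2$ and $C_an^a\ln n\le m\le n^{a+1}$,*
$$an+\frac{m}{2C_a\,n^a\ln n}\;\le\;M(n,m)\;\le\;an+\frac{m\,(\ln m)^a}{n^a}.$$
*In particular, if $n\to\infty$ and $m=n^{\alpha+o(1)}$ for a fixed non-integer $\alpha>1$, then $M(n,m)=\lfloor\alpha\rfloor n+n^{\alpha-\lfloor\alpha\rfloor+o(1)}$.*

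*Proof.* **Upper bound.** Let $H$ have $m-1$ alternatives, and let $\theta=\ln m/n$. Start with the zero row and perform up to $a$ rounds, each of cost at most $n$. Let $Y$ be the current set of survivors, and stop if it is empty.

**Case 1 (some $z\in Y$ is swept by at most $\theta|Y|$ members of $Y$).** Make a full move at $z$. At most $\theta|Y|$ survivors remain.

**Case 2 (every member of $Y$ is swept by more than $\theta|Y|$ members of $Y$).** Draw $n$ members of $Y$ independently and uniformly. A given $y\in Y$ is swept by none of them with probability at most $(1-\theta)^n\le1/m$. As $|Y|<m$, some choice of $n$ unit moves eliminates all of $Y$.

So either $\gamma(H)\le an$, or we make $a$ full moves and are left with at most $m\theta^a$ survivors. In the latter case Lemma 3.3(1) gives the bound.

**Lower bound.** Let $W$ be uniform on $\{0,\dots,n\}$ and put $N=n+1$, so that $F(t)=1-t/N$. Let $k=an+j$ for an integer $0\le j\le n/2$. Consider a row $v$ of size $k$ with entries $t_1\ge t_2\ge\cdots$, and put
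$$D=\sum_{i\le a}(N-t_i)\ge1.$$
The entries after the first $a$ sum to $j-a+D$. Hence $s(v)\le j+D\le(j+1)D$.

The numbers $N-t_i$ for $i\le a$ are positive integers, and the largest is at least $D/a$. Thus
$$\prod_{i\le a}F(t_i)\ge\frac{D}{aN^a}.$$
For $i>a$ we have $t_i\le k/(a+1)\le\big(1-\frac1{2a+2}\big)N$. The inequality $1-x\ge e^{-x/(1-x)}$ for $0\le x<1$ gives $F(t_i)\ge e^{-(2a+2)t_i/N}$. Since $k\le(a+1)N$, we get
$$\prod_{i>a}F(t_i)\ge e^{-2(a+1)^2}.$$
Altogether, $s(v)/\pi(v)\le A(j+1)n^a$, where $A=a2^ae^{2(a+1)^2}$.

Now set $C_a=8A(a+2)$, $r=m-1\ge m/2$, and
$$j+1=\Big\lfloor\frac{m}{C_an^a\ln n}\Big\rfloor.$$
The assumptions on $m$ give $0\le j\le n/2$ and $r\ge2k$, as well as $\ln(rn)\le(a+2)\ln n$. So $r\ge4A(j+1)n^a\ln(rn)$, and Lemma 4.2 yields $M(n,m)\ge an+j+1$. The claim follows, as $\lfloor x\rfloor\ge x/2$ for $x\ge1$. ∎

### 4.3. Few Alternatives

If $n$ is large compared to $m$, slightly less than one full move is enough.

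**Theorem 4.6.** *For $m\le n+2$,*
$$M(n,m)\le(n+2)\Big(1-\frac1m\Big).$$
*Moreover, for even $m$ this bound is tight up to an additive $1$.*

*Proof.* Let $r=m-1$ and $u=(n+2)/m\ge1$, so that the bound equals $ru=n+2-u$. Note that $\mathrm{price}(y,z)+\mathrm{price}(z,y)=n+2$ for $y\ne z$, and that $\lceil n/2\rceil\le ru$.

**Upper bound.** The case $m=2$ is clear. So let $m\ge3$, which implies $u\le n$. Suppose that every $y$ has some $z\ne y$ with $\mathrm{price}(y,z)\le u$. Then we eliminate the $r$ alternatives one at a time, at total cost at most $ru$. Otherwise, some $z$ satisfies $\mathrm{price}(z,y)>u$ for all $y\ne z$. Then $\mathrm{price}(y,z)<ru\le n+1$ for all $y\neq z$. So a single entry $v_z\le\min\{n,ru\}$ eliminates everybody.

**Tightness.** Let $m$ be even and $U=\mathbb Z_r$. Define $j(y,z)\in\{1,\dots,r\}$ by $j(y,z)\equiv m/2+y-z \pmod r$. Then $j(y,z)+j(z,y)=m$, and $j(y,z)=m/2$ holds exactly if $y=z$. For $y\neq z$ and $j=j(y,z)$, put
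$$w(y,z)=\begin{cases}\lceil ju\rceil-1,&\text{if }j<m/2;\\ \lfloor ju\rfloor-1,&\text{if }j>m/2.\end{cases}$$
These weights are non-negative, and opposite weights sum to $n$. We have $\mathrm{price}(y,z)\ge ju$ if $j<m/2$. In all cases, including $y=z$, we have $\mathrm{price}(y,z)\ge ju-1$.

Let $v$ have no survivors, and assign every $y$ to one alternative that eliminates it. Suppose that $i\ge1$ alternatives are assigned to $z$. Since $j(\cdot,z)$ is injective, one of them has $j(y,z)\ge i$. Hence $v_z\ge iu-1$. If $i<m/2$, we even get $v_z\ge iu$, because $u\ge1$. At most one $z$ receives $m/2$ or more of the $m-1$ alternatives. Therefore $|v|\ge ru-1$. ∎

### 4.4. Transitive Voters

Unbounded growth in $m$ is possible in a league, but not in an election with a fixed number of voters.

**Proposition 4.7.** *Suppose that $n$ voters have linear orders, and that $w(x,y)$ is the number of voters who rank $x$ above $y$. Then every non-winner $d$ has $\mathrm{MoV}(d,T)\ge-n$. This bound is tight for every $m>n$.*

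As in Definition 2.1, the reversed tournament need not come from linear orders.

*Proof.* Let $z$ be the first voter's favourite in $T_{-d}$. Nobody in $T_{-d}$ sweeps $z$, so one full move gives $\gamma(T_{-d})\le n$.

For tightness, let $U=\mathbb Z_n$, and let voter $i$ rank $i\succ i+1\succ\dots\succ i-1$. For a fixed $z$, the prices $\mathrm{price}(y,z)$ with $y\ne z$ are $2,\dots,n$, each occurring once. So $z$ eliminates at most $v_z$ alternatives, itself included, and $\gamma\ge n$. Append the remaining $m-n$ alternatives to all rankings in the same order, with $d$ last. Lemma 3.3 gives $\mathrm{MoV}(d,T)=-n$. ∎

## 5. Computing the Margin of Victory

The bounds of Section 4 limit the number of rows that an algorithm has to inspect. Recall that $E(n,m)=n\log m\log(2m/n)/\log(n+1)$.

**Theorem 5.1.** *For $n\le m$, the MoV of a wUC non-winner and a minimum wCRS can be computed in time $2^{O(E(n,m))}$.*

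*Proof.* **Algorithm.** Let $K=\lfloor\log_\rho m\rfloor+2$. Evaluate the formula of Lemma 3.2 over all admissible $v\ge b$ with $|v|-|b|\le K$. Turn the best row into a wCRS as in the proof of that lemma.

**Correctness.** By Theorem 4.3, an optimal row is among those inspected.

**Runtime.** We have $K\ge n$ by (2), and $K=O(n\log m/\log(n+1))$. The number of rows is at most
$$\binom{m+K}{K}\le\big(e(1+m/K)\big)^K\le(2em/n)^K=2^{O(E(n,m))}.$$
Polynomial factors are absorbed, since $E(n,m)\ge\log m$. ∎

For the matching hardness result we need tournaments with large $\gamma$ that can be constructed deterministically. We use Weil's bound [15, Theorem 5.41]. Let $\chi$ be a multiplicative character of order $q>1$ of the field $\mathbb F_r$, with $\chi(0)=0$. If a monic polynomial $f$ has $t\ge1$ distinct roots in its splitting field and is not a $q$-th power, then
$$\Big|\sum_{y\in\mathbb F_r}\chi(f(y))\Big|\le(t-1)\sqrt r.$$
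A standard consequence is that, for distinct $z_1,\dots,z_t\in\mathbb F_r$ and $q$-th roots of unity $\omega_1,\dots,\omega_t$,
$$\Big|\,\#\{y:\chi(y-z_i)=\omega_i\text{ for all }i\}-rq^{-t}\Big|\le2t\sqrt r.\tag{4}$$
Indeed, the product $\prod_i\frac1q\big(1+\sum_{j=1}^{q-1}\omega_i^{-j}\chi(y-z_i)^j\big)$ is the indicator of this set, except at the $t$ points $z_i$, where it lies in $[0,1]$. Expanding it, summing over $y$, and applying Weil's bound to every non-constant term gives (4).

**Lemma 5.2.** *For all integers $n,a\ge1$, an $n$-weighted tournament $H$ with at most $(2n)^{50a}$ alternatives and $\gamma(H)>an$ can be constructed in time $(2n)^{O(a)}$.*

*Proof.* **Construction.** By Bertrand's postulate, there is a prime $Q$ with $2n<Q<4n$. Let $q=Q-1$ and $r=Q^{24a+1}\le(2n)^{50a}$. Let $\chi$ be the character of $\mathbb F_r$ that maps a fixed generator of $\mathbb F_r^*$ to $e^{2\pi i/q}$. As $(r-1)/q$ is odd, we have $\chi(-1)=-1$.

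The alternatives are the elements of $\mathbb F_r$. We let $y$ sweep $z$ if $\chi(y-z)=1$. Thus $z$ sweeps $y$ if $\chi(y-z)=-1$. All other pairs are balanced. For $n=1$ there are no other pairs, and we obtain a quadratic residue tournament as in [12]. The field, the generator and all weights can be found by exhaustive search in time polynomial in $r$.

**Correctness.** Let $|v|\le an$, and put
$$A=\{z:v_z\ge n/2\},\qquad B=\{z:0<v_z<n/2\}.$$
Then $|A|\le2a$ and $|B|\le an$. Let $G$ be the number of alternatives that sweep all of $A$ and are swept by no member of $B$. Such an alternative lies outside $A$, and its weight against every member of $B$ other than itself is at least $\lfloor n/2\rfloor$. So it survives $v$, and it suffices to show $G>0$.

For $C\subseteq B$, let $N_C$ count the alternatives that sweep all of $A$ and are swept by all of $C$. The Bonferroni inequalities give
$$G\ge\sum_{C\subseteq B,\ |C|\le4a-1}(-1)^{|C|}N_C.$$
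By (4), each $N_C$ in this sum differs from $rq^{-|A|-|C|}$ by at most $12a\sqrt r$. The number of terms is at most $n^{4a}(1+1/n)^{an}\le n^{4a}e^a$.

To estimate the main terms, apply the Bonferroni inequalities to $|B|$ independent events of probability $1/q$. Since $q\ge2$ and $|B|/q\le a/2$, we get
$$\sum_{i=0}^{4a-1}(-1)^i\binom{|B|}{i}q^{-i}\ \ge\ \Big(1-\frac1q\Big)^{|B|}-\binom{|B|}{4a}q^{-4a}\ \ge\ e^{-a}-\Big(\frac e8\Big)^{4a}\ \ge\ \frac{e^{-a}}2.$$
Therefore
$$G\ge\tfrac12\,r\,(4n)^{-2a}e^{-a}-12a\,n^{4a}e^a\sqrt r.$$
This is positive, because $\sqrt r\ge(2n)^{12a}>24a\,(16e^2)^an^{6a}$. ∎

Next we embed Set Cover. In the reduction of [7], the large weight $n$ makes unintended reversals too expensive. Here a tournament with large $\gamma$ has this role, which allows the budget to be much larger than $n$.

**Lemma 5.3.** *Let $\mathcal S$ be a list of sets with union $X\neq\emptyset$, and let $H=(U,w_H)$ be an $n$-weighted tournament with $\gamma(H)>k$. In polynomial time one can construct an $n$-weighted tournament $T$ with $2+|\mathcal S|+|U||X|$ alternatives and a non-winner $d$, such that $\mathrm{MoV}(d,T)\ge-k$ if and only if at most $k$ sets of $\mathcal S$ cover $X$.*

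*Proof.* **Construction.** Let $V=\{d,f\}\cup\mathcal S\cup(U\times X)$. We call the members of $U\times X$ *copies*. The weights are as follows.

- The alternative $d$ sweeps $f$, and is swept by all sets and all copies.
- The alternative $f$ sweeps all sets, and is swept by all copies.
- A set $S$ sweeps a copy $(y,x)$ if $x\in S$. Otherwise the copy sweeps $S$.
- For $y\ne y'$, we set $w((y,x),(y',x'))=w_H(y,y')$.
- All remaining pairs are balanced.

The row $b$ of $d$ has $b_f=n$ and is zero elsewhere. Its survivors are exactly the copies, so $d$ is a non-winner.

**Set cover to wCRS.** Unit moves at the sets of a cover eliminate all copies.

**wCRS to set cover.** By Lemma 3.2, there is a row $v\ge b$ with $|v|-|b|+|Y(v)|\le k$. Define a row of $H$ by $\bar v_y=\max_xv_{(y,x)}$. Then $|\bar v|\le k$, so some $y\in U$ survives $\bar v$.

Fix this $y$ and any $x\in X$. No copy $(y',x')$ with $y'\ne y$ eliminates $(y,x)$, since $\bar v_{y'}\le w_H(y,y')$. No copy $(y,x')$ does so either, since $\bar v_y<n/2$. Moreover, $(y,x)$ sweeps $f$ and all sets that do not contain $x$. Thus either $(y,x)\in Y(v)$, or some set $S\ni x$ has $v_S\ge1$.

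Take all sets with $v_S\ge1$. For every $x$ with $(y,x)\in Y(v)$, add one set containing $x$. This is a cover of size at most $|v|-|b|+|Y(v)|\le k$. ∎

By the *length* of a 3-CNF formula we mean its number of variables plus its number of clauses.

**Theorem 5.4.** *There are constants $\delta>0$ and $m_0$ and an algorithm with the following property. Its input consists of integers $m\ge m_0$ and $1\le n\le m$, and a 3-CNF formula $\varphi$ of length at most $\delta E(n,m)$. In time polynomial in $m$, it outputs an $n$-weighted tournament $T$ with exactly $m$ alternatives, a non-winner $d$ and an integer $k$, such that $\mathrm{MoV}(d,T)\ge-k$ if and only if $\varphi$ is satisfiable.*

*Proof.* We first choose integers $k,g\ge1$ and a tournament $H=(U,w_H)$ such that
$$\gamma(H)>k,\qquad kg=\Omega(E(n,m)),\qquad 2+k2^g+(k+kg)|U|\le m.\tag{5}$$
Throughout, $m_0$ is sufficiently large.

**Case 1 ($2n\le m^{1/200}$).** Let $a=\lfloor\log m/(200\log(2n))\rfloor\ge1$, $k=an$ and $g=\lfloor\frac12\log m\rfloor$. Take $H$ from Lemma 5.2, so that $|U|\le m^{1/4}$. Then $kg=\Theta(n\log^2m/\log(n+1))=\Theta(E(n,m))$. Since $k\le m^{1/4}\log m$, the last expression in (5) is $O(m^{3/4}\log m)$.

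**Case 2 ($2n>m^{1/200}$).** Let $k=\lfloor n/20\rfloor$ and $g=\lfloor\log(2m/n)\rfloor$. Let $H$ consist of a single alternative, so that $\gamma(H)=\lceil n/2\rceil>k$. Here $\log m=\Theta(\log(n+1))$, and thus $kg=\Theta(E(n,m))$. The last expression in (5) is at most $2+3k2^g\le2+3m/10$.

**Construction.** Choose $\delta$ such that $\delta E(n,m)\le kg$ in both cases. We use the standard grouping of variables (see, e.g., [4]), and assume that no clause is empty. Split the variables into $k$ groups of size at most $g$. Let $X$ have one element for each group and one for each clause, so that $|X|\le k+kg$. For each group and each assignment of its variables, let $\mathcal S$ contain the set formed by the element of that group and the clauses that the assignment satisfies. Then $|\mathcal S|\le k2^g$, and the union of $\mathcal S$ is $X$. By (5), we can append empty sets to $\mathcal S$ until $2+|\mathcal S|+|U||X|=m$. Now apply Lemma 5.3.

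**Correctness.** A cover by at most $k$ sets uses exactly one assignment of each group. So such a cover exists if and only if $\varphi$ is satisfiable.

**Polynomial runtime.** In Case 1 we have $(2n)^a\le m$, so $H$ is constructed in time polynomial in $m$. All other objects have size polynomial in $m$. ∎

Call a function $n(m)$ *regular* if it is computable in time polynomial in $m$ and satisfies $1\le n(m)\le m$ and $n(m)\le n(m+1)\le2n(m)$. By the sparsification lemma [13], ETH implies that satisfiability of 3-CNF formulas of length $\ell$ cannot be decided in time $2^{o(\ell)}$.

**Corollary 5.5.** *Let $n(m)$ be regular. Consider the problem of deciding whether $\mathrm{MoV}(d,T)\ge-k$, restricted to $n(m)$-weighted tournaments with $m$ alternatives.*

1. *Under ETH, it cannot be solved in time $2^{o(E(n(m),m))}$.*
2. *It is NP-hard if $n(m)\ge m^\varepsilon$ for some fixed $\varepsilon>0$ and all large $m$.*
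3. *Under ETH, it is not NP-hard if $n(m)=m^{o(1)}$.*

*Proof.* Write $E_m=E(n(m),m)$. We have $E_m\ge n(m)/2$, and $E_m\ge\frac12\log^2m$ if $n(m)\le\sqrt m$. Hence $E_m=\Omega(\log^2m)$ in all cases. Regularity gives $E_{m+1}\le8E_m$.

Given a formula of length $\ell$, apply Theorem 5.4 with the least $m\ge m_0$ such that $\delta E_m\ge\ell$. Then $E_m=O(\ell)$ and $m=2^{O(\sqrt\ell)}$. An algorithm with running time $2^{o(E_m)}$ would thus decide satisfiability in time $2^{o(\ell)}$, which proves (1). Under the assumption of (2), we have $m=\ell^{O(1)}$, so the reduction takes polynomial time.

Under the assumption of (3), Theorem 5.1 solves the problem in time $2^{m^{o(1)}}$. A polynomial-time reduction from satisfiability would then contradict ETH. ∎

## 6. Conclusion

We determined how many comparisons may have to be reversed to bring an alternative into the weighted Uncovered Set. The order of growth holds for all $n$ and $m$. For $n=m^{o(1)}$, the leading constant comes from a generalized Fibonacci recurrence, whose two terms correspond to winning one comparison and winning all of them. The same order of growth governs the running time needed to compute the MoV under ETH.

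Two gaps remain. First, we do not obtain the leading constant when $m$ is within a polylogarithmic factor of one of $n^2,n^3,\dots$, where the staircase of Theorem 4.5 rises. Second, for fixed $n$, Theorem 4.3 places $\log_\rho m-M(n,m)$ between $\log_\rho\ln m$ and $2\log_\rho\ln m$, up to additive constants. For $n=1$, this is the classical gap between the bounds of [18] and [10] for Schütte's problem.

## References

[1] J. Ai and X. Yi. The maximum domination number of $k$-majority tournaments. arXiv:2607.23148, 2026.

[2] N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler. Dominating sets in $k$-majority tournaments. *Journal of Combinatorial Theory, Series B* 96(3):374–387, 2006.

[3] M. Brill, U. Schmidt-Kraepelin, and W. Suksompong. Margin of victory for tournament solutions. *Artificial Intelligence* 302:103600, 2022.

[4] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72(8):1346–1367, 2006.

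[5] C. Contet, U. Grandi, and J. Mengin. Explaining tournament solutions with minimal supports. In *AAAI*, 2026. arXiv:2509.09312.

[6] P. De Donder, M. Le Breton, and M. Truchon. Choosing from a weighted tournament. *Mathematical Social Sciences* 40(1):85–109, 2000.

[7] M. Döring and J. Peters. Margin of victory for weighted tournament solutions. arXiv:2408.06873, 2024. Preliminary version in *AAMAS*, 2023.

[8] R. G. Downey and M. R. Fellows. Parameterized computational feasibility. In *Feasible Mathematics II*, 219–244. Birkhäuser, 1995.

[9] B. Dutta and J.-F. Laslier. Comparison functions and choice correspondences. *Social Choice and Welfare* 16(4):513–532, 1999.

[10] P. Erdős. On a problem in graph theory. *The Mathematical Gazette* 47:220–223, 1963.

[11] P. Faliszewski, E. Hemaspaandra, L. A. Hemaspaandra, and J. Rothe. Llull and Copeland voting computationally resist bribery and constructive control. *Journal of Artificial Intelligence Research* 35:275–341, 2009.

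[12] R. L. Graham and J. H. Spencer. A constructive solution to a tournament problem. *Canadian Mathematical Bulletin* 14:45–48, 1971.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4):512–530, 2001.

[14] J. Jeffries. Schütte's property for sets of tournaments and an application to dice games. arXiv:2604.08790, 2026.

[15] R. Lidl and H. Niederreiter. *Finite Fields*. 2nd edition, Cambridge University Press, 1997.

[16] N. Megiddo and U. Vishkin. On finding a minimum dominating set in a tournament. *Theoretical Computer Science* 61:307–316, 1988.

[17] K. Munagala and K. Wang. Improved metric distortion for deterministic social choice rules. In *ACM EC*, 2019.

[18] E. Szekeres and G. Szekeres. On a problem of Schütte and Erdős. *The Mathematical Gazette* 49:290–293, 1965.
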